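# A Short Proof of the Reliability Theorem for Compromise Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compromise decision merges several replications of a sampled stochastic program by minimizing their average objective plus a quadratic penalty centered at their average solution. For convex programs, Diao and Sen bounded the mean, the variance and the tail of the pessimistic distance from such decisions to the true $\epsilon$-optimal set. We give a short proof of their theorem under the same assumptions. It exhibits one explicit $\epsilon$-optimal point that is close to every compromise decision. No stability theorem for solution sets and no Rademacher averages are needed, and the only concentration result quoted is Hoeffding's lemma. The resulting bounds are also sharper: one term of the variance bound disappears, and the tail bound decays exponentially in the number of replications. The same geometric lemma handles replications solved by cutting planes or by Stochastic Decomposition.

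## 1 Motivation

When a stochastic program has too many scenarios to list, it is solved from a sample, and the recommended decision is then random. A natural safeguard is to repeat the computation on independent samples and merge the results. Sen and Liu [10] introduced compromise decisions for this purpose in two-stage linear models, and Xu and Sen [12] carried the idea to multi-stage models.

Consider the program

$$\theta^*=\min_{x\in X} f(x),\qquad f(x)=\mathbb E[F(x,\tilde\xi)]. \tag{1}$$

In the *replication* step, run $i\in\{1,\dots,m\}$ uses $n$ observations and returns a decision $x_i\in X$ and a model $g_i$ of $f$. The *aggregation* step solves

$$\min_{x\in X}\ g(x)+\frac\rho2\|x-\bar x\|^2,\qquad g=\frac1m\sum_{i=1}^m g_i,\qquad \bar x=\frac1m\sum_{i=1}^m x_i, \tag{2}$$

to a tolerance $\epsilon>0$, for a chosen $\rho>0$.

Diao and Sen [3] developed the finite-sample theory of this procedure. Their main result [3, Theorems 3.6 and 3.7] treats replications that solve a sample average approximation (SAA), and theirs is the only proof of it that we know. Its deterministic part runs through four lemmas [3, Lemmas 3.2–3.5]. These introduce the $\epsilon$-optimal set of an auxiliary pooled problem, compare all pairs of replications, and twice apply a stability theorem of Ermoliev and Norkin [4]. Its probabilistic part uses Rademacher averages, symmetrization and a concentration theorem from [5], followed by separate arguments for the tail and the variance.

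We address two questions.

1. Can a compromise decision be located directly, without comparing solution sets?
2. Can a single estimate supply the mean, the variance and the tail?

Section 2 proves the sampling estimate, and Section 3 proves the main theorem. Sections 4 and 5 reuse the argument for cutting-plane methods and for Stochastic Decomposition (SD).

### 1.1 Notations

The norm is Euclidean, and $D_X>0$ is the diameter of $X\subset\mathbb R^p$. A point $x\in X$ is *$\epsilon$-optimal* for a function $h$ if $h(x)\le\inf_X h+\epsilon$. The $\epsilon$-optimal sets of (1) and (2) are $X^*_\epsilon$ and $\hat X$, and $x^*$ is a minimizer of $f$.

Replication $i$ observes $\tilde\xi_{i1},\dots,\tilde\xi_{in}$. We put

$$f_i(x)=\frac1n\sum_{j=1}^nF(x,\tilde\xi_{ij}),\qquad \delta_i=\sup_X|f_i-f|,\qquad \bar\delta=\frac1m\sum_{i=1}^m\delta_i,\qquad r=2\sqrt{\epsilon/\rho}.$$

**Definition 1 (Pessimistic Distance [3]).** For nonempty $A,B\subset\mathbb R^p$, let $\Delta(A,B)=\sup_{a\in A}\inf_{b\in B}\|a-b\|$.

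We abbreviate $\hat\Delta=\Delta(\hat X,X^*_\epsilon)$. The outputs of the replications are understood to be chosen measurably.

### 1.2 Contributions

Our main contribution is the geometric argument of Lemma 3.1. Moving a point toward a minimizer of a convex function is a classical device, familiar from Robinson's error bound [8] and from the stability theory of $\epsilon$-optimal sets [1, 4, 9]. We apply the same contraction to $\bar x$ and to the compromise decision. The factor that makes $\bar x$ $\epsilon$-optimal also shrinks the step between the two points to length at most $r$. This replaces the pooled solution set, the pairwise comparisons and both uses of the stability theorem.

The sampling estimate is assembled from standard tools. Discretization combined with exponential bounds is the usual approach to SAA [11], and bounding a maximum by a sum of exponentials is the usual finite-class argument [2]. The grid scale and the constant $N_F$ come from [5] and [3, Lemma 2.3]. We apply these tools to $\bar\delta$ directly.

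Table 1 lists the bounds on the pair (mean, variance) for fixed $\epsilon$ and $\lambda\in(0,\frac12)$. The tolerances in the replications equal $\epsilon$. The coefficient $\rho$ is at least of order $n$ in the first two rows and of order $n^2$ in the third.

| Replication method | Diao and Sen [3] | This paper |
|---|---|---|
| SAA | $O(n^{-\lambda}),\ O(m^{-1}n^{-\lambda}+n^{-2\lambda})$ | $O(n^{-\lambda}),\ O(n^{-2\lambda})$ |
| Cutting planes | as for SAA, with added cuts | as for SAA, with or without added cuts |
| SD, given the single-run rate of [7] | $O(n^{-1}),\ O((mn)^{-1}+n^{-2})$ | the same |

*Table 1: Comparison of reliability bounds.*

## 2 Background on Sample Complexity: One Exponential Moment

Sections 2–4 use the following hypotheses, which are those of [3, Assumptions 2.1, 3.1 and 3.2].

**Assumption 2.1.**

1. The set $X$ is nonempty, compact and convex, and lies in a cube of edge $D$.
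2. The function $F$ is measurable in $\xi$ and convex in $x$, and $|F|\le M_F$ for some $M_F>0$.
3. For some $\gamma\in(0,1]$, we have $|F(x,\xi)-F(x',\xi)|\le L_F\|x-x'\|^\gamma$ for all $x,x'\in X$ and all $\xi$.
4. The $mn$ observations $\tilde\xi_{ij}$ are independent copies of $\tilde\xi$.

Fix $\lambda\in(0,\frac12)$ and, as in [3], set

$$N_F=L_FD^\gamma p^{\gamma/2}+M_F\sqrt{2\log2}+\frac{M_F\sqrt p}{\sqrt{\gamma(1-2\lambda)e}}.$$

Hoeffding's lemma [6] states that if $|Y|\le M$, then $\mathbb E[e^{s(Y-\mathbb EY)}]\le e^{s^2M^2/2}$ for all real $s$.

**Lemma 2.1.** *Under Assumption 2.1, for every $u\ge0$,*

$$\big(\mathbb E[\bar\delta^2]\big)^{1/2}\le\frac{2N_F}{n^\lambda},\qquad \Pr\Big\{\bar\delta\ge\frac{2N_F}{n^\lambda}+u\Big\}\le\exp\Big(-\frac{mnu^2}{2M_F^2}\Big).$$

*Proof.* We replace $X$ by a grid, derive one tail estimate, and read both claims from it. Put

$$b=\frac{2L_FD^\gamma p^{\gamma/2}}{\sqrt n},\qquad \sigma=\frac{M_F}{\sqrt n},\qquad q=\sqrt{2\log2+\frac p\gamma\log n}.$$

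The square root is subadditive and $\log n\le n^{1-2\lambda}/((1-2\lambda)e)$, so

$$b+2q\sigma\le 2N_F/n^\lambda. \tag{3}$$

**(Step 1: A grid.)** Cut the cube into $k^p$ equal subcubes, where $k=\lfloor n^{1/(2\gamma)}\rfloor$. Let $Z$ consist of the projections of their centers onto $X$. Projection is nonexpansive, so every point of $X$ lies within $D\sqrt p/(2k)\le D\sqrt p\,n^{-1/(2\gamma)}$ of $Z$. Since $f_i-f$ has Hölder constant $2L_F$,

$$W_i:=\frac{\delta_i-b}{\sigma}\le\max_{z\in Z}\frac{|f_i(z)-f(z)|}{\sigma}.$$

**(Step 2: The tail.)** Let $s>0$. Then $e^{sW_i}$ is at most the sum of $e^{\pm s(f_i(z)-f(z))/\sigma}$ over $z\in Z$ and both signs. There are at most $2n^{p/(2\gamma)}=e^{q^2/2}$ terms. Each has mean at most $e^{s^2/2}$, by Hoeffding's lemma applied to the $n$ independent observations. Hence $\mathbb E[e^{sW_i}]\le e^{(q^2+s^2)/2}$. For $W=\frac1m\sum_iW_i=(\bar\delta-b)/\sigma$, Markov's inequality and independence give

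$$\Pr\{W\ge s\}\le e^{-ms^2}\prod_{i=1}^m\mathbb E[e^{sW_i}]\le e^{-m(s^2-q^2)/2}. \tag{4}$$

Take $s=2q+u/\sigma$. Then $s^2-q^2\ge u^2/\sigma^2$, and (3) yields the second claim.

**(Step 3: The second moment.)** Let $W_+=\max\{W,0\}$. By (4) and $q>1$,

$$\mathbb E[W_+^2]\le q^2+\int_0^\infty\Pr\big\{W\ge\sqrt{q^2+v}\big\}\,dv\le q^2+\frac2m\le4q^2.$$

As $0\le\bar\delta\le b+\sigma W_+$, the first claim follows from Minkowski's inequality and (3). ∎

## 3 Sample Complexity of Compromise Decisions with SAA Replications

We begin with a deterministic fact about (2), which does not require $g$ to be convex.

**Lemma 3.1.** *Let $X$ be convex, and suppose that $\bar x$ is $\eta$-optimal for $g$, where $\eta\ge\epsilon$. Put $\alpha=\epsilon/\eta$ and $y=\alpha\bar x+(1-\alpha)x^*$. Then every $x\in\hat X$ satisfies*

$$\|x-y\|\le r+\frac{\eta-\epsilon}{\epsilon}D_X.$$

*Proof.* Comparing $x$ with the feasible point $\bar x$ in (2) gives

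$$\frac\rho2\|x-\bar x\|^2\le g(\bar x)-g(x)+\epsilon\le2\eta.$$

Thus $\alpha\|x-\bar x\|\le2\alpha\sqrt{\eta/\rho}=r\sqrt\alpha\le r$, and

$$\|x-y\|\le\alpha\|x-\bar x\|+(1-\alpha)\|x-x^*\|\le r+\frac{\eta-\epsilon}{\eta}D_X.$$

The claim follows because $\eta\ge\epsilon$. ∎

**Theorem 3.2.** *Let Assumption 2.1 hold. For each $i$, let $g_i=f_i$ and let $x_i$ be $\epsilon$-optimal for $f_i$. Then:*

1. *For every sample,*
$$\hat\Delta\le\frac{2D_X}{\epsilon}\,\bar\delta+r.$$

2. *The second moment satisfies*
$$\big(\mathbb E[\hat\Delta]\big)^2+\operatorname{Var}[\hat\Delta]=\mathbb E[\hat\Delta^2]\le\Big(\frac{4D_XN_F}{\epsilon n^\lambda}+r\Big)^2.$$

3. *For every $t\ge0$,*
$$\Pr\Big\{\hat\Delta\ge\frac{2D_X}{\epsilon n^\lambda}(2N_F+t)+r\Big\}\le\exp\Big(-\frac{mn^{1-2\lambda}t^2}{2M_F^2}\Big).$$

*Proof.* We show that $\bar x$ is $\eta$-optimal for both $f$ and $g$, with $\eta=\epsilon+2\bar\delta$, and then apply the two lemmas.

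**(Step 1: Two gaps from one inequality.)** By convexity of $f$, for every $z\in X$,

$$f(\bar x)\le\frac1m\sum_{i=1}^mf(x_i)\le\frac1m\sum_{i=1}^mf_i(x_i)+\bar\delta\le g(z)+\epsilon+\bar\delta. \tag{5}$$

Also $g\le f+\bar\delta$ on $X$. Using this at $z=x^*$ gives $f(\bar x)\le\theta^*+\eta$. Using it at $\bar x$ gives $g(\bar x)\le g(z)+\eta$ for all $z\in X$.

**(Step 2: The three bounds.)** Lemma 3.1 now applies. By convexity, its point $y$ satisfies $f(y)\le\theta^*+\alpha\eta=\theta^*+\epsilon$. So $y\in X^*_\epsilon$, which proves part 1. Parts 2 and 3 follow from part 1 and Lemma 2.1, by Minkowski's inequality and by the choice $u=t/n^\lambda$ respectively. ∎

The theorem of Diao and Sen follows by weakening the constants.

**Corollary 3.3 ([3, Theorems 3.6 and 3.7]).** *Under the hypotheses of Theorem 3.2,*

$$\hat\Delta\le\frac{D_X}{\epsilon}\Big(\frac2m\sum_j\delta_j+\frac1{m^2}\sum_{i\ne j}(\delta_i+\delta_j)\Big)+r, \tag{6}$$

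$$\mathbb E[\hat\Delta]\le\frac{D_XN_F}{\epsilon}\,\frac{8m-4}{mn^\lambda}+r,\qquad \operatorname{Var}[\hat\Delta]\le\frac{64D_X^2M_FN_F}{m\epsilon^2n^\lambda}+\Big(\frac{8D_XN_F}{\epsilon n^\lambda}+r\Big)^2. \tag{7}$$

*If $\rho=n$ and $C=\epsilon^{3/2}/D_X+(4m-2)N_F/m$, then for $t\ge0$,*

$$\Pr\Big\{\frac{\epsilon n^\lambda}{2D_X}\hat\Delta\ge C+t\Big\}\le m\exp\Big(-\frac{m^2t^2}{2M_F^2(2m-1)^2}\Big). \tag{8}$$

*If $\rho\ge K_1n$ for a constant $K_1>0$, then $\mathbb E[\hat\Delta]=O(n^{-\lambda})$ and $\operatorname{Var}[\hat\Delta]=O(m^{-1}n^{-\lambda}+n^{-2\lambda})$.*

*Proof.* The bracket in (6) equals $(4-2/m)\bar\delta\ge2\bar\delta$, so part 1 gives (6). Part 2 gives (7), since $(8m-4)/m\ge4$.

When $\rho=n$, we have $\frac{\epsilon n^\lambda}{2D_X}r\le\epsilon^{3/2}/D_X\le C-2N_F$. The event in (8) is therefore contained in the event of part 3, and (8) follows from $mn^{1-2\lambda}\ge1\ge m^2/(2m-1)^2$.

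Finally, $\rho\ge K_1n$ makes $r=O(n^{-1/2})$, which gives the rates. ∎

**Remark.** The coefficient 2 in part 1 is best possible for every $m$. Take $X=[0,1]$ and $F(x,\xi)=\xi(x-\frac12)$, with $\tilde\xi$ equally likely to be $\epsilon$ or $\epsilon+4a$, where $a>0$. If all observations equal $\epsilon$, then $\bar\delta=a$ and we may choose every $x_i=1$. In that case $1\in\hat X$ and $\hat\Delta=2a/(\epsilon+2a)$. Now let $\rho\to\infty$ and then $a\to0$.

## 4 Cutting-Plane Algorithms for Compromise Decision Problems

The proof of Theorem 3.2 needs only the following property of the models.

**Condition 1 (Lower Model).** There is a constant $\epsilon_1\ge\epsilon$ such that $f_i(x_i)-\epsilon_1\le g_i\le f_i$ on $X$ for every $i$.

The algorithms of [3, Section 4] have this property. Each returns a piecewise linear function $\hat f_i\le f_i$ and a minimizer $x_i$ of $\hat f_i$ with $f_i(x_i)-\hat f_i(x_i)\le\epsilon_1$. Thus any $g_i$ between $\hat f_i$ and $f_i$ satisfies Condition 1. The model used in [3] is of this kind: it is the maximum of $\hat f_i$ and the affine minorants of $f_i$ given by $\epsilon_2$-subgradients at $x_1,\dots,x_m$.

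**Theorem 4.1.** *Under Assumption 2.1 and Condition 1, all three conclusions of Theorem 3.2 hold with $r$ replaced by $r+\tau_1D_X/\epsilon$, where $\tau_1=\epsilon_1-\epsilon$.*

*Proof.* The left inequality in Condition 1 gives (5) with $\epsilon_1$ in place of $\epsilon$. The right one gives $g\le f+\bar\delta$. The proof of Theorem 3.2 then applies with $\eta=\epsilon_1+2\bar\delta$. ∎

Theorems 4.3 and 4.4 of [3] assert (7) with $r$ replaced by the larger quantity $r+(2\tau_1+\frac{m-1}{m}\epsilon_2)D_X/\epsilon$. They also assert (8) and the rates when $\tau_1=\epsilon_2=0$. All of these statements follow as in Corollary 3.3. Since $g_i=\hat f_i$ is allowed, the guarantees hold even without the added cuts.

## 5 Stochastic Decomposition in the Replication Step

A run of SD returns an incumbent $x_i$ and a local model $\hat f_i$. Following [3, Section 5], fix $\epsilon'\ge\epsilon$ and use $g_i=\max\{\hat f_i,\hat f_i(x_i)-\epsilon'\}$ in (2). Write $d_i=\|x_i-x^*\|$ and $\bar d=\frac1m\sum_id_i$.

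**Assumption 5.1.** The set $X$ is compact and convex, the runs are independent, each $\hat f_i$ is $L_f$-Lipschitz on $X$, and $\mathbb E[d_i]\le K/n$.

These are the properties of SD on which [3] builds for two-stage stochastic quadratic programs. There, the single-run rate is quoted for large $n$ from Liu and Sen [7, Theorem 4.9]. We take the same properties as inputs and do not reprove them.

**Theorem 5.1 ([3, Theorem 5.6]).** *Let Assumption 5.1 hold. Put $B=1+2L_fD_X/\epsilon$ and $\tau=r+(\epsilon'-\epsilon)D_X/\epsilon$. Then*

$$\mathbb E[\Delta(\hat X,\{x^*\})]\le\frac{BK}{n}+\tau,\qquad \operatorname{Var}[\Delta(\hat X,\{x^*\})]\le\frac{B^2KD_X}{mn}+\Big(\frac{BK}{n}+\tau\Big)^2.$$

*For $\epsilon'=\epsilon$ and $\rho\ge K_1n^2$, these bounds are $O(n^{-1})$ and $O((mn)^{-1}+n^{-2})$.*

*Proof.* The gap estimate and the moment calculation are those of [3], and Lemma 3.1 connects them. Each $g_i$ is $L_f$-Lipschitz, and $x_i$ is $\epsilon'$-optimal for it. Since $\|\bar x-x_i\|\le\bar d+d_i$, averaging shows that $\bar x$ is $\eta$-optimal for $g$ with $\eta=\epsilon'+2L_f\bar d$. The point $y$ of Lemma 3.1 satisfies $\|y-x^*\|\le\|\bar x-x^*\|\le\bar d$. Therefore

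$$\Delta(\hat X,\{x^*\})\le B\bar d+\tau.$$

Taking expectations gives the first bound. The variance is at most

$$\mathbb E[(B\bar d+\tau)^2]=B^2\operatorname{Var}[\bar d]+(B\,\mathbb E[\bar d]+\tau)^2.$$

Independence and $d_i^2\le D_Xd_i$ give $\operatorname{Var}[\bar d]\le KD_X/(mn)$, which proves the second bound. For the rates, note that $\tau=r=O(1/n)$. ∎

## 6 Conclusion

The reliability theorem for compromise decisions rests on two elementary facts. All compromise decisions lie near one point of the segment from the average decision to a true minimizer, and the average sampling error obeys one exponential-moment bound. The first fact is shared by SAA, cutting planes and SD, which enter Lemma 3.1 only through the gap $\eta$.

In Theorem 3.2, additional replications improve the tail bound but leave the second-moment bound unchanged. Like the bounds of [3], ours do not show when the compromise decision is strictly better than the plain average $\bar x$. That comparison would require a finer analysis.

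## References

[1] H. Attouch and R. J.-B. Wets. Lipschitzian stability of $\epsilon$-approximate solutions in convex optimization. IIASA Working Paper WP-87-025, 1987.

[2] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[3] S. Diao and S. Sen. A reliability theory of compromise decisions for large-scale stochastic programs. arXiv:2405.10414, 2024.

[4] Y. M. Ermoliev and V. I. Norkin. Normalized convergence in stochastic optimization. *Annals of Operations Research*, 30:187–198, 1991.

[5] Y. M. Ermoliev and V. I. Norkin. Sample average approximation method for compound stochastic optimization problems. *SIAM Journal on Optimization*, 23(4):2231–2263, 2013.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

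[7] J. Liu and S. Sen. Asymptotic results of stochastic decomposition for two-stage stochastic quadratic programming. *SIAM Journal on Optimization*, 30(1):823–852, 2020.

[8] S. M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM Journal on Control*, 13(2):271–273, 1975.

[9] W. Römisch and R. J.-B. Wets. Stability of $\epsilon$-approximate solutions to convex stochastic programs. *SIAM Journal on Optimization*, 18(3):961–979, 2007.

[10] S. Sen and Y. Liu. Mitigating uncertainty via compromise decisions in two-stage stochastic linear programming: variance reduction. *Operations Research*, 64(6):1422–1437, 2016.

[11] A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, pages 111–146. Springer, 2005.

[12] J. Xu and S. Sen. Compromise policy for multi-stage stochastic linear programming: variance and bias reduction. *Computers & Operations Research*, 153:106132, 2023.
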